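# The Dimension-Free Training Cost of Surrogate-Based Constrained Langevin Sampling for Smooth Convex Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a black-box potential are needed to train a surrogate whose Gibbs distribution on a convex body is $\varepsilon$-close to the target in total variation. The potential is convex and smooth, and the bounds on its derivatives and on the diameter of the body are fixed. We show that the worst case over all bodies and all dimensions is $\exp(\varepsilon^{-2/3+o(1)})$ calls. With $r\ge2$ bounded derivatives, the exponent $2/3$ becomes $2/(r+1)$. The lower bound allows adaptive queries that return exact gradients. The upper bound uses only exact function values, with unrestricted computation, and does not depend on the dimension. In contrast, learning the gradient to a small mean squared error $\delta$, as Hermite and Taylor learning aim to do, requires $d^{\Omega(1/(\delta\log(1/\delta)))}$ calls in large dimension $d$.

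## 1 Introduction

In design problems governed by physical constraints, each evaluation of the potential $U$ of a Gibbs distribution may require solving a PDE. Anonymous (n.d.), which we call SCLS, therefore trains a surrogate once and runs constrained Langevin dynamics on it with no further solver calls. Its analysis asks for a surrogate gradient with mean squared error $\delta$. For Taylor learning it quotes a training set of size $O(\delta^{-d/2})$.

We ask how far this cost can be reduced, by any method, under the convexity and smoothness assumptions of SCLS. The dimension can be removed entirely, but only by giving up gradient accuracy. What remains is a stretched exponential in $1/\varepsilon$.

Write $R$ for the diameter of the domain, $L$ for the gradient bound and $\beta$ for the smoothness constant. We make the following contributions.

1. We prove that, for fixed $\beta,L,R$, every method needs $\exp(\varepsilon^{-2/3-o(1)})$ value and gradient queries on a ball of suitable dimension.
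2. We construct a surrogate from $\exp(\varepsilon^{-2/3+o(1)})$ function values on any convex body in any dimension. The construction is not computationally efficient. Both bounds extend to higher smoothness.
3. We determine the price of fixing the training set in advance. For small $\varepsilon$ and $\beta R\le L$, the logarithm of the cost is $(\beta R^2/\varepsilon)^{2/3}$ with adaptive queries and $LR+(\beta R^2/\varepsilon)^{2/3}$ without, up to logarithmic factors.
4. We show that no dimension-free bound exists for learning the gradient.

## 2 From Surrogate Sampling to Query Complexity

For a potential $U$ on $\Omega\subset\mathbb R^d$, let
$$\pi_U(x)=\frac{e^{-U(x)}}{\mathcal Z(U)}\mathbb 1_{x\in\Omega},\qquad \mathcal Z(U)=\int_\Omega e^{-U}.$$

**Preliminaries.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm of a matrix or multilinear form. Fix an integer $r\ge2$. The constants $c,C>0$ depend only on $r$ and may change between occurrences.

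1. **Assumption A:** $\Omega$ is a convex body of diameter at most $1$.
2. **Assumption B$_r$:** $U\in C^{r-1}(\Omega)$ is convex, $\|D^jU\|\le L$ for $1\le j\le r-1$, and $D^{r-1}U$ is $\beta$-Lipschitz.

We call such a $U$ *admissible*. The setting of SCLS is $r=2$. In that case a domain of diameter $R$ is handled by rescaling, which replaces $L$ by $LR$ and $\beta$ by $\beta R^2$. Throughout, $0<\varepsilon<1/2$ and
$$M=\max\{3,\beta,L,1/\varepsilon\}.$$

**Learners.** A learner knows $\Omega,r,\beta,L,\varepsilon$ and may use randomness and unlimited computation. It queries at most $N$ points of $\Omega$ and outputs a distribution $\hat\pi$, for example the law of a surrogate Langevin chain. For every admissible $U$ it must satisfy
$$\mathbb P\big(TV(\hat\pi,\pi_U)\le\varepsilon\big)\ge2/3 .$$

Let $N_{\rm ad}(\varepsilon)$ be the least $N$ that suffices for all $d$ and all $\Omega$ satisfying Assumption A. Define $N_{\rm off}(\varepsilon)$ in the same way for *offline* learners, which choose all their points before seeing any answer. Our upper bounds hold when a query returns only $U(x)$. Our lower bounds hold even when it returns $(U(x),\nabla U(x))$.

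**Remark 1 (Relation to drawing one sample).** Rejection sampling gives one sample from $\pi_U$ with $e^{O(L)}$ expected queries. A surrogate must do more, since it has to remain accurate once its training data are frozen.

## 3 Training Cost in the Black-Box Setting

We now state the main theorems. All proofs are in Appendix B.

**Theorem 1 (Lower Bounds).** *Let $b=\min\{\beta,L,\varepsilon^{-2/r}\}$.*

1. ***Adaptive training.*** *If $b/\varepsilon\ge C$, then*
$$\log N_{\rm ad}(\varepsilon)\ge c\,\frac{(b/\varepsilon)^{2/(r+1)}}{\log^{1/(r+1)}(b/\varepsilon)}.$$
2. ***Offline training.*** *If $L\ge C$ and $\varepsilon\le c\min\{\beta,1\}$, then $\log N_{\rm off}(\varepsilon)\ge cL$.*

The first bound uses a random field on an $m$-dimensional ball with $e^{cm}$ effective degrees of freedom. At amplitude $\varepsilon$, its $r$-th derivative is at most about $\varepsilon m^{(r+1)/2}$. This permits $m\approx(\beta/\varepsilon)^{2/(r+1)}$. The next theorem shows that no other body or dimension gives a larger exponent.

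**Theorem 2 (Dimension-Free Surrogates).** *Let $E=C\big(1+(\beta/\varepsilon)^{2/(r+1)}\big)\log^7M$. Then*
$$\log N_{\rm ad}(\varepsilon)\le E,\qquad \log N_{\rm off}(\varepsilon)\le L+E .$$
*Both learners output $\pi_W$ for an admissible potential $W$. The offline learner queries one fixed point and independent uniform points of $\Omega$.*

**Corollary 1 (Optimal Exponents).**

1. *For fixed $r$ and $\beta,L>0$, both $N_{\rm ad}(\varepsilon)$ and $N_{\rm off}(\varepsilon)$ equal $\exp(\varepsilon^{-2/(r+1)+o(1)})$ as $\varepsilon\to0$.*
2. *Let $r=2$ and let the diameter bound be $R$. Suppose that $\beta R\le L$, $\varepsilon\le c$ and $C\varepsilon\le\beta R^2\le1/\varepsilon$. Then, up to factors polylogarithmic in $\max\{LR,1/\varepsilon\}$,*
$$\log N_{\rm ad}\asymp(\beta R^2/\varepsilon)^{2/3},\qquad \log N_{\rm off}\asymp LR+(\beta R^2/\varepsilon)^{2/3}.$$

Both parts follow from Theorems 1 and 2 and the inequality $N_{\rm off}\ge N_{\rm ad}$.

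Since $W$ is convex and smooth, the surrogate projected chain of SCLS with $G=\nabla W$ is ordinary projected Langevin Monte Carlo for $\pi_W$. With the step size and polynomial iteration count of Bubeck et al. (2015), it comes within $\varepsilon$ of $\pi_W$. After successful training it is therefore within $2\varepsilon$ of $\pi_U$.

## 4 The Cost of Learning Gradients

Assumption D of SCLS asks for a field $G$ that is close to $\nabla U$ in mean square under the training distribution. In its experiments that distribution is uniform.

**Theorem 3 (Gradient Learning Depends on the Dimension).** *Let $r=2$, let $\kappa\ge C$ be an integer, and let $d\ge4\kappa$. Let $\rho$ be uniform on a ball $\Omega\subset\mathbb R^d$ of diameter $1$. Suppose that, for every admissible $U$, an algorithm making $N$ adaptive value and gradient queries returns with probability at least $2/3$ a field $G$ such that*
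$$\int|G-\nabla U|^2d\rho\le \frac{c\min\{\beta,L\}^2}{\kappa\log\kappa}.$$
*Then*
$$N\ge\frac{(d/\kappa)^{\kappa/2}}{320(d+1)}.$$

For fixed $\beta,L$ and a small error $\delta$, we may take $\kappa\asymp1/(\delta\log(1/\delta))$. This gives $N\ge d^{c\kappa}$ when $d\ge\kappa^2$.

With gradient error $\delta$, the trajectory bound in Eq. 12 of SCLS has order $\sqrt{K\eta\delta}$ after $K$ steps of size $\eta$. Over a horizon $K\eta\ge1$, it certifies accuracy $\varepsilon$ only if $\delta=O(\varepsilon^2)$. In large dimension that gradient accuracy costs at least $d^{\varepsilon^{-2+o(1)}}$ queries, whereas $\exp(\varepsilon^{-2/3+o(1)})$ suffice for sampling.

**Remark 2.** As printed, Theorem 2 of SCLS permits any $\delta$. It would then apply to $G=0$ with $\delta=L^2$ and no training, which Theorem 1 rules out. Its proof takes $\eta$ of order $K^{-2}$, so that $K\eta\to0$ and the mixing bounds it invokes no longer apply. We do not use that theorem.

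## 5 Constructing the Surrogate

### 5.1 Covering Smooth Functions under a Log-Concave Measure

Let $\mathcal F$ be the set of functions on $\Omega$, convex or not, that obey the derivative bounds of Assumption B$_r$ and satisfy $|f|\le L$. Put $\alpha=1/(240M^2)$.

**Theorem 4 (Dimension-Free Entropy).** *Under Assumption A, let $\nu$ be any log-concave probability density on $\Omega$. Then $\mathcal F$ can be partitioned into at most*
$$J=\exp\exp\Big(C\big(1+(\beta/\varepsilon)^{2/(r+1)}\big)\log^7M\Big)$$
*classes such that $\nu(|f-f'|>\varepsilon)\le\alpha$ whenever $f$ and $f'$ are in the same class.*

The proof first cuts $\Omega$ into cells whose covariance has norm at most $1/k$, which gains a factor $k^{-1/2}$. It then transports a Gaussian to each cell and smooths along the Ornstein–Uhlenbeck semigroup. This gains another factor $k^{-1/2}$ for each of the $r$ derivatives. The resulting error is of order $\beta k^{-(r+1)/2}$, while $\log\log J$ is nearly linear in $k$.

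### 5.2 Annealed Learning of the Potential

Theorem 4 needs a known measure, and $\pi_U$ is unknown. We therefore raise the inverse temperature gradually. Fix $x_0\in\Omega$ and subtract $U(x_0)$ from $U$. Let $\mathcal U\subset\mathcal F$ be the set of admissible potentials that vanish at $x_0$.

**Algorithm 1.** Set $\Delta=1/\lceil10M^2\rceil$, $n=\lceil\alpha^{-2}\log(20J/\Delta)\rceil$ and $W_0=0$. For $t=0,\Delta,\dots,1-\Delta$:

1. Apply Theorem 4 to $\nu=\pi_{tW_t}$. Pick a representative in $\mathcal U$ from each class that meets $\mathcal U$.
2. Query $U$ at $n$ independent points drawn from $\nu$. Let $V$ be a representative with the fewest points at which $|V-U|>\varepsilon$.
3. Let $\mathcal C=\{V'\in\mathcal U:\nu(|V'-V|>\varepsilon)\le3\alpha\}$. Choose $W_{t+\Delta}\in\mathcal C$ to minimize $\mathcal Z((t+\Delta)V')$ over $V'\in\mathcal C$, up to a factor $1+\varepsilon$.

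Return $W_1$.

Minimizing the partition function prevents the surrogate from placing spurious mass in unexplored regions. Isoperimetry ensures that each round corrects a fraction of the mass that was missed before.

## 6 Related Work

**Learning distributions and scores.** The closest work is Baliga (2026). It considers independent samples from positive densities on $\mathbb R^d$ with bounded curvature and bounded posterior covariance. At constant accuracy it obtains the costs $d^{\Theta(\sqrt d)}$ for the law and $e^{\Theta(d)}$ for the score, so the separation between a law and its score already appears there. Its lower bounds use Gaussian tensor fields, and our field is of the same type. Our setting has hard constraints and exact adaptive queries, and our upper bound contains no $d$. For general log-concave densities, the minimax rates of Kur et al. (2019) deteriorate with $d$.

**Learning functions and gradients.** The training sizes quoted in SCLS come from Mukherjee & Zhou (2006) and Shi et al. (2010). The latter assumes that the target lies in a given reproducing kernel space, which we do not assume. Bizeul & Klartag (2025) study the entropy and regression of Lipschitz functions under isotropic log-concave measures, with bounds that grow with $d$. Slow rates for infinite-dimensional inputs are familiar in functional regression (Mas, 2012). We know of no earlier bound with the exponent $2/(r+1)$ that is uniform over convex bodies.

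**Localization and transport.** Lemma 1 adapts known covariance estimates for stochastic localization (Eldan, 2013; Chen, 2021; Klartag, 2023), with the trace in place of the dimension. Lemma 2 uses the heat flow of Kim & Milman (2012). Moment bounds of this kind were proved for the Brownian transport map by Mikulincer & Shenfeld (2024). Lemma 3 uses the duality argument behind level-$k$ inequalities (O'Donnell, 2014). The recent proof of the KLS conjecture (Bizeul et al., 2026) is not needed.

**Surrogates and inexact oracles.** Tempering and sequential design are established ways of training surrogates, and the weakness of static designs is well recognized (Roberts et al., 2026). Corollary 1 quantifies this weakness in our setting. Gu et al. (2026) characterize which errors in a given score oracle permit sampling, whereas we count the queries needed to build the oracle.

## 7 Conclusion

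For smooth convex potentials with fixed regularity and diameter bounds, the worst-case training cost of a surrogate is $\exp(\varepsilon^{-2/3+o(1)})$ over all convex bodies and dimensions. No method that insists on a small gradient error can attain it. Our bounds differ by logarithmic factors in the exponent, and for $r=2$ they need not match when $\beta R^2>1/\varepsilon$ or $\beta R>L$. We also leave open whether a practical regression method attains the optimal exponent.

## References

Anonymous. Surrogate-based constrained Langevin sampling with applications to optimal material configuration design. Manuscript, n.d.

K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

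S. Bubeck, R. Eldan, and J. Lehec. Finite-time analysis of projected Langevin Monte Carlo. *NeurIPS*, 2015.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

Y. Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *Geom. Funct. Anal.*, 2021.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

A. Gu, K. Tian, H. Yang, and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse*, 2023.

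G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 2012.

D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probab. Theory Relat. Fields*, 2024.

S. Mukherjee and D.-X. Zhou. Learning coordinate covariances via gradients. *J. Mach. Learn. Res.*, 2006.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. G. Roberts, M. C. Dietze, and J. H. Huggins. Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646, 2026.

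L. Shi, X. Guo, and D.-X. Zhou. Hermite learning with gradient data. *J. Comput. Appl. Math.*, 2010.

J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## A Background on Log-Concave Measures and Gaussian Analysis

Write $\gamma_s=\mathcal N(0,sI)$ and $\gamma=\gamma_1$, and let $Z,Z'\sim\gamma$ be independent. A density is *$t$-uniformly log-concave* if its product with $e^{t|x|^2/2}$ is log-concave.

**Fact 1** (Klartag, 2023, Theorem 1.3). If $\mu$ is $t$-uniformly log-concave, then $\|\mathrm{Cov}\,\mu\|\le1/t$ and
$$\mathrm{Var}_\mu f\le\sqrt{\|\mathrm{Cov}\,\mu\|/t}\int|\nabla f|^2d\mu .$$

**Fact 2.** A $t$-uniformly log-concave measure is the image of $\gamma$ under a $t^{-1/2}$-Lipschitz map (Caffarelli, 2000). Every log-concave $\mu$ is the image of $\mu*\gamma_s$ under a $1$-Lipschitz map (Klartag & Putterman, 2023, Theorem 1.2, rescaled).

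**Fact 3.** If $\mu$ is log-concave on a convex body $\Omega$ of diameter at most $1$, and $S_1,S_2\subset\Omega$ are measurable, then
$$\mu(\Omega\setminus(S_1\cup S_2))\ge\mathrm{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}$$
(Lovász & Simonovits, 1993). A log-concave density on $\mathbb R$ with variance $\lambda$ is bounded by $\lambda^{-1/2}$ (Lovász & Vempala, 2007).

**Fact 4** (Stochastic localization; Chen, 2021; Klartag & Putterman, 2023). Let $X$ have a log-concave density with bounded support, and let $B_t$ be an independent Brownian motion. The conditional law of $X$ given $tX+B_t$ is $t$-uniformly log-concave. Its covariance $A_t$ and centered third moments $\xi_{ijk}$ satisfy
$$d(A_t)_{ij}=\sum_k\xi_{ijk}\,d\tilde B_{t,k}-(A_t^2)_{ij}\,dt$$
for a Brownian motion $\tilde B$.

**Fact 5** (Gaussian smoothing). The operator $P_uF(z)=\mathbb EF(e^{-u}z+\sqrt{1-e^{-2u}}Z')$ multiplies Hermite components of degree $j$ by $e^{-uj}$. By hypercontractivity, polynomials $\varphi$ of degree at most $m$ satisfy $\|\varphi\|_q\le q^{m/2}\|\varphi\|_2$ for $q\ge2$. For Lipschitz vector-valued $F$ and $q\ge2$,
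$$\|F-P_uF\|_q\le3\sqrt{qu}\,\big\||\nabla F|\big\|_q. \tag{1}$$
Eq. 1 is the Maurey–Pisier rotation argument. One integrates the derivative of $F(Z\cos\phi+Z'\sin\phi)$ over $0\le\phi\le\arccos e^{-u}\le3\sqrt u$, and uses $\|HZ'\|_q\le\sqrt q\,|H|$ for a fixed matrix $H$.

## B Proofs

### B.1 Entropy Bound

**Lemma 1 (Covariance).** *In Fact 4, suppose that $\|A_0\|\le1$ and $\operatorname{tr}A_0\le n$, where $n\ge1$. Then*
$$\mathbb P(\|A_t\|>2)\le4n\,e^{-1/(108\sqrt t)}.$$

*Proof.* Stop the process when $\|A_t\|$ first reaches $2$. Work in centered coordinates in an eigenbasis of $A_t$, with eigenvalues $\lambda_i$. For $H=(\xi_{ijk})_{j,k}$, Cauchy–Schwarz and Fact 1, applied to the conditional law, give
$$|H|^2=\mathbb E_t[x_i\langle Hx,x\rangle]\le\Big(4\lambda_i\|A_t\|^{3/2}t^{-1/2}\Big)^{1/2}|H|.$$
Hence $\sum_{j,k}\xi_{ijk}^2\le12\lambda_i/\sqrt t$ before stopping.

Let $q\ge2$ be an integer. By Itô's formula, Young's inequality and the symmetry of $\xi$, the drift of $\operatorname{tr}A_t^q$ is at most
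$$\frac q2\sum_{a=0}^{q-2}\sum_{i,j,k}\lambda_i^a\lambda_j^{q-2-a}\xi_{ijk}^2\le\frac{q^2}2\sum_{i,j,k}\lambda_i^{q-2}\xi_{ijk}^2\le\frac{6q^2}{\sqrt t}\big(\operatorname{tr}A_t^q+\operatorname{tr}A_t\big).$$
The last step uses $\lambda^{q-1}\le\lambda^q+\lambda$. The drift of $\operatorname{tr}A_t$ is nonpositive. Thus the stopped process $e^{-12q^2\sqrt t}(\operatorname{tr}A_t^q+\operatorname{tr}A_t)$ is a supermartingale whose initial value is at most $2n$. The probability of stopping by time $t$ is therefore at most $2n\,2^{-q}e^{12q^2\sqrt t}$.

Take $q=\lfloor1/(36\sqrt t)\rfloor$. If $q\ge2$, this probability is at most $2ne^{-q/3}$, which gives the claim. Otherwise the claimed bound exceeds $1$. □

**Lemma 2 (Transport).** *Let $\mu$ have a log-concave density with bounded support. Suppose that $\|\mathrm{Cov}\,\mu\|\le1$ and $\operatorname{tr}\mathrm{Cov}\,\mu\le n$, where $n\ge1$. For each $q\ge2$, some Lipschitz map $T_0$ pushes $\gamma$ to $\mu$ and satisfies*
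$$\big(\mathbb E\|\nabla T_0(Z)\|^q\big)^{1/q}\le C(q+\log n).$$

*Proof.* Let $\rho_s$ be the density of $\mu*\gamma_s$, and let $\Gamma_s(y)=\mathrm{Cov}(X\mid X+\sqrt sZ=y)$ for $X\sim\mu$ independent of $Z$. Direct differentiation and Fact 1 give
$$-\nabla^2\log\rho_s=I/s-\Gamma_s/s^2,\qquad0\preceq\Gamma_s\preceq sI.$$
Set $\sqrt{s_0}=108(2q+\log4n)$. Choose $s_1>s_0$ larger than twice the squared diameter of the support. Then $\rho_{s_1}$ is $1/(2s_1)$-uniformly log-concave.

On $[s_0,s_1]$, the equation $\dot y_s=-\frac12\nabla\log\rho_s(y_s)$ has a smooth, uniformly Lipschitz vector field. By the heat equation, its flow carries $\rho_{s_0}$ to $\rho_s$. A tangent vector $v_s$ satisfies
$$\frac d{ds}\log|v_s|\ge\frac1{2s}-\frac{\|\Gamma_s(y_s)\|}{2s^2}.$$
Let $T_0$ be the composition of Caffarelli's map onto $\rho_{s_1}$, the backward flow to $\rho_{s_0}$, and the contraction onto $\mu$ from Fact 2. Then, almost everywhere,
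$$\|\nabla T_0\|\le\sqrt{2s_0}\exp\int_{s_0}^{s_1}\frac{\|\Gamma_s(y_s)\|}{2s^2}ds\le e\sqrt{2s_0}\,e^{I(s_1)},$$
where $I(s)=\int_{s_0}^s\mathbb 1_{\|\Gamma_u(y_u)\|>2}\,\frac{du}{2u}$. Note that $e^{I(s)}\le\sqrt{s/s_0}$.

Write $e^{qI(s_1)}=1+\int qI'(s)e^{qI(s)}ds$. Since $y_s\sim\rho_s$, Lemma 1 applies with $t=1/s$. The substitution $s=s_0w^2$ yields
$$\mathbb Ee^{qI(s_1)}\le1+\int_1^\infty qw^{q-1}\,4n\,e^{-(2q+\log4n)w}dw\le1+\int_1^\infty qe^{-qw}dw\le2.\qquad\square$$

**Lemma 3 (Compactness after Smoothing).** *Under Assumption A, let $T$ push $\gamma$ to a log-concave density on $\Omega$. Let $\mathcal H$ be the set of $1$-Lipschitz functions $\Omega\to[-1,1]$. For $0<u\le1$ and $0<\zeta\le1/4$, the set $\{P_u(h\circ T):h\in\mathcal H\}$ is covered by $\exp\exp(Cu^{-1}\log^2(1/\zeta))$ balls of radius $4\zeta$ in $L^2(\gamma)$.*

*Proof.* Put $X=T(Z)$ and $Y=X+\zeta Z'$. Define the contraction $\mathcal Kg=\mathbb E[g(Y)\mid Z]$ from $L^2(\mathrm{law}\,Y)$ to $L^2(\gamma)$. For $h\in\mathcal H$, the function $g_h(Y)=\mathbb E[h(X)\mid Y]$ has norm at most $1$. The law of $X$ given $Y$ is $\zeta^{-2}$-uniformly log-concave, so Fact 1 gives
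$$\|h\circ T-\mathcal Kg_h\|_2\le\|h(X)-g_h(Y)\|_2\le\zeta .$$

Let $\phi$ and $p_Y$ be the densities of $\zeta Z'$ and $Y$. The kernel of $\mathcal K$ is $w_y(z)=\phi(y-T(z))/p_Y(y)$, and $\|w_y\|_{L^1(\gamma)}=1$. With $X'$ an independent copy of $X$, Jensen's inequality gives
$$\mathbb E\|w_Y\|_2^2\le\mathbb E\int\frac{\phi(y-X)^2}{\phi(y-X')}dy=\mathbb Ee^{|X-X'|^2/\zeta^2}\le e^{1/\zeta^2}.$$

Let $Q_m$ be the orthogonal projection onto polynomials of degree at most $m$, and put $q=2/\zeta^2$. By Fact 5, duality and interpolation,
$$\|Q_mw_y\|_2\le q^{m/2}\|w_y\|_{q/(q-1)}\le q^{m/2}\|w_y\|_2^{2/q}.$$
Therefore $\|Q_m\mathcal K\|_{HS}^2=\mathbb E\|Q_mw_Y\|_2^2\le eq^m$.

Take $m=\lceil u^{-1}\log(1/\zeta)\rceil$, so that $\|P_u-P_uQ_m\|\le\zeta$. The contraction $P_uQ_m\mathcal K$ has at most $D=eq^m/\zeta^2$ singular values above $\zeta$. Hence every $P_u(h\circ T)$ lies within $3\zeta$ of the unit ball of a fixed space of dimension at most $D$. That ball has a $\zeta$-net of size at most $(3/\zeta)^D$. □

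**Lemma 4 (Cutting).** *Under Assumption A, let $\nu$ be a log-concave density on $\Omega$, and let $k,p\ge1$ be integers. Outside a set of mass at most $2^{-p}$, $\Omega$ can be partitioned into at most $2^{32kp}$ convex cells on each of which the conditional covariance has norm at most $1/k$.*

*Proof.* Whenever a cell has top covariance eigenvalue $\lambda>1/k$, cut it at the median of the corresponding coordinate $Y$. By Fact 3, $\mathbb E|Y-\mathrm{med}\,Y|\ge\sqrt\lambda/4$. By the law of total variance, the cut lowers the expected trace of the covariance by at least $(\mathbb E|Y-\mathrm{med}\,Y|)^2\ge1/(16k)$.

The trace always lies in $[0,1]$. Starting from any cell, the cell of a random point is thus cut at most $16k$ times in expectation. It is cut more than $32k$ times with probability at most $1/2$. After $32kp$ levels, the unfinished cells have total mass at most $2^{-p}$. □

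*Proof of Theorem 4.* Set
$$\ell=\log M,\quad k=\lceil(20\beta/\varepsilon)^{2/(r+1)}\rceil,\quad p=\lceil\log_2(2/\alpha)\rceil,\quad q=2^rp,\quad\sqrt\tau=\frac{\varepsilon}{60r^2M}.$$
Then $q\le C\ell$ and $\log(1/\tau)\le C\ell$. Apply Lemma 4 and fix a cell, with conditional law $\mu$ and covariance $\Sigma$. Use an eigenbasis of $\Sigma$. Its eigenvalues satisfy $\lambda_i\le1/k$ and $\sum_i\lambda_i\le1$.

**Step 1: transport.** Let $S=\Sigma+\tau I$. For $X\sim\mu$, the law of $S^{-1/2}X$ meets the hypotheses of Lemma 2 with $n=1/\tau$. We obtain a Lipschitz map $T=S^{1/2}T_0$ that pushes $\gamma$ to $\mu$, where $\Lambda=\|\nabla T_0\|$ satisfies $\|\Lambda\|_q\le C\ell$. Choose $u=c/(k\ell^3)$ so that
$$3\sqrt{qu}\,\|\Lambda\|_q\le k^{-1/2}.$$

**Step 2: weighted derivatives.** Define $F_0f=f$ and, for $1\le j\le r$, the array
$$F_jf=\Big(\sqrt{\lambda_{i_1}\cdots\lambda_{i_j}}\;\partial_{i_1}\cdots\partial_{i_j}f\Big)_{i_1,\dots,i_j}.$$
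The array $F_rf$ exists almost everywhere by Rademacher's theorem. Every multilinear form $H$ satisfies $\sum_iH_{i_1\dots i_ji}^2\le\|H\|^2$. Hence, for $f\in\mathcal F$ and $j<r$,
$$|\nabla F_jf|\le M,\qquad|F_rf|\le\beta/\sqrt k. \tag{2}$$

Let $h=f-f'$ with $f,f'\in\mathcal F$. By the definition of $S$,
$$|(\nabla F_jh)S^{1/2}|^2=|F_{j+1}h|^2+\tau|\nabla F_jh|^2.$$
Since $\mu$ has a density, the chain rule holds almost everywhere and gives
$$|\nabla(F_jh\circ T)|\le\Lambda\,\big(|F_{j+1}h|\circ T+2M\sqrt\tau\big).$$
Write $e_j=\|F_jh\|_{L^{2^jp}(\mu)}$. Eq. 1 and Hölder's inequality yield, for $j<r$,
$$e_j\le\|P_u(F_jh\circ T)\|_q+k^{-1/2}e_{j+1}+2M\sqrt\tau. \tag{3}$$

**Step 3: the partition.** Call an entry of $F_jf$, $j<r$, *main* if all its indices have $\lambda_i\ge\tau$. For each $j$ there are at most $\tau^{-r}$ main entries, and each of them, divided by $M$, lies in $\mathcal H$.

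Define $\zeta$ by $(4\zeta)^{2/q}=\tau^{r+1}$, so that $\log(1/\zeta)\le C\ell^2$. To each main entry of $F_jf/M$, assign a ball of Lemma 3 that contains its smoothed version. Put two functions in the same class when all their assignments agree. The number of classes is at most $\exp\exp(Ck\ell^7)$.

Suppose that $f$ and $f'$ share a class. Each main entry of $P_u(F_jh\circ T)$ has $L^2$ norm at most $8M\zeta$ and supremum at most $2M$. Its $L^q$ norm is thus at most $2M\tau^{r+1}$, and the main entries together contribute at most $2M\tau$.

Each remaining entry of $F_jh$ has an index with $\lambda_i<\tau$. Summing first over that index, as in Eq. 2, bounds their total Euclidean norm by $2M\sqrt{r\tau}$ at every point. The same bound holds after applying $P_u$. Eq. 3 now becomes
$$e_j\le k^{-1/2}e_{j+1}+6rM\sqrt\tau .$$
Starting from $e_r\le2\beta/\sqrt k$, we obtain
$$\|h\|_{L^p(\mu)}\le2\beta k^{-(r+1)/2}+6r^2M\sqrt\tau\le\varepsilon/5 .$$
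Markov's inequality gives $\mu(|h|>\varepsilon)\le5^{-p}\le\alpha/2$.

Finally, take the common refinement of the partitions over the at most $2^{32kp}$ cells. It has at most $\exp\exp(Ck\ell^7)$ classes, and the discarded set has mass at most $\alpha/2$. □

### B.2 Upper Bounds

*Proof of Theorem 2.* We show that Algorithm 1 achieves accuracy $4\varepsilon$ when $\varepsilon\le1/8$. Replacing $\varepsilon$ by $\varepsilon/4$ then changes only the constants.

**Regression.** In each round, some representative differs from $U$ by more than $\varepsilon$ only on a set of $\nu$-mass at most $\alpha$. By Hoeffding's inequality, all empirical frequencies are within $\alpha$ of their means, except with probability $2Je^{-2n\alpha^2}\le\Delta/10$. So with probability at least $0.9$, every round has $\nu(|V-U|>\varepsilon)\le3\alpha$. On this event $U\in\mathcal C$ in every round, and
$$\nu(|W_{t+\Delta}-U|>2\varepsilon)\le6\alpha. \tag{4}$$

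**Induction.** On the same event, we claim that for every $t$,
$$\mathcal Z(tW_t)\le(1+\varepsilon)\mathcal Z(tU),\qquad\pi_{tU}(t|W_t-U|>2\varepsilon)\le\varepsilon. \tag{5}$$
Both inequalities are trivial at $t=0$. The first holds at later times because $U\in\mathcal C$.

Assume Eq. 5 at time $t$, and set
$$S_1=\{t|W_t-U|\le2\varepsilon\},\qquad S_2=\{t|W_t-U|>1\}.$$
The function $t|W_t-U|$ is $2M$-Lipschitz, so these sets are at distance at least $1/(4M)$. Since $\pi_{tU}(S_1)\ge1/2$, Fact 3 gives $\varepsilon\ge(1+\frac1{4M})\pi_{tU}(S_2)$. Hence $\pi_{tU}(S_2)\le\varepsilon(1-\frac1{5M})$.

Outside $S_2$,
$$\frac{\pi_{tU}}{\nu}=e^{t(W_t-U)}\frac{\mathcal Z(tW_t)}{\mathcal Z(tU)}\le e(1+\varepsilon)\le4.$$
Also $\pi_{(t+\Delta)U}\le e^{\Delta M}\pi_{tU}$, since $U$ has oscillation at most $M$. By Eq. 4 and $24\alpha\le\varepsilon/(10M)$,
$$\pi_{(t+\Delta)U}(|W_{t+\Delta}-U|>2\varepsilon)\le e^{\Delta M}\Big(\varepsilon\big(1-\tfrac1{5M}\big)+24\alpha\Big)\le\varepsilon\,e^{1/(10M)}\big(1-\tfrac1{10M}\big)\le\varepsilon .$$
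This proves Eq. 5 at time $t+\Delta$.

At $t=1$, Eq. 5 gives $\pi_{W_1}\ge e^{-2\varepsilon}(1+\varepsilon)^{-1}\pi_U$ on a set of $\pi_U$-mass at least $1-\varepsilon$. Thus $TV(\pi_{W_1},\pi_U)\le4\varepsilon$. The number of queries is $1+n/\Delta$, whose logarithm is at most $C\log M+\log\log J$.

**Offline training.** Read independent uniform labelled points in order. In round $t$, accept a point $x$ with probability $e^{-t(W_t(x)-\min W_t)}\ge e^{-L}$. The accepted points are independent draws from $\pi_{tW_t}$. The whole run uses at most $e^Ln/\Delta$ points in expectation, so ten times that many suffice with probability at least $0.9$. The overall success probability is at least $0.8$. □

### B.3 Lower Bounds

**The random potential.** Let $\mathbb B$ be the unit ball of $\mathbb R^m$, let $\kappa$ be a large integer, and suppose that $k=4\kappa\le m$. Define the finite-dimensional feature map
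$$\Phi(x)=e^{-k|x|^2/2}\bigoplus_{j=\kappa}^{16\kappa}\sqrt{k^j/j!}\;x^{\otimes j}.$$
For a standard Gaussian vector $g$ and $a>0$, put
$$f_g=\langle g,\Phi\rangle,\qquad U_g(x)=\frac a4|x|^2+\sigma f_g(x),\qquad\sigma=\frac{c_0\,a}{k^{r/2}\sqrt{m\log k}},$$
where $c_0>0$ is small and depends only on $r$. Write $\theta=(\kappa/m)^{\kappa/2}$.

**Lemma 5 (Properties of the Field).**

1. *We have $|\Phi(x)|\le1$ everywhere, and $|\Phi(x)|^2\ge1-4/\kappa$ when $1/2\le|x|^2\le1$.*
2. *If $X,X'$ are independent with the same rotation-invariant density on $\mathbb B$, then $\mathbb E\langle\Phi(X),\Phi(X')\rangle^2\le\theta^2$ and $\|\mathbb E\,\Phi(X)\Phi(X)^\top\|\le\theta$.*
3. *With probability at least $0.99$, $U_g$ is convex on $\mathbb B$ and $\|D^jU_g\|\le a$ there for $1\le j\le r$.*

*Proof.* 1) $|\Phi(x)|^2$ is the probability that a Poisson variable with mean $k|x|^2$ lies in $[\kappa,16\kappa]$. Apply Chebyshev's inequality.

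2) Let $\psi$ be the angle between $X$ and $X'$. Termwise comparison gives $|\langle\Phi(X),\Phi(X')\rangle|\le|\cos\psi|^\kappa$. Moreover,
$$\mathbb E\cos^{2\kappa}\psi\le(2\kappa-1)!!/m^\kappa\le\theta^2.$$
The first expectation in the statement equals the squared Frobenius norm of $\mathbb E\,\Phi\Phi^\top$, which gives the second claim.

3) The map $\Phi$ is an orthogonal projection of the same sum over all $j\ge0$. That sum has kernel $e^{-k|x-y|^2/2}=\mathbb E\cos\langle\omega,x-y\rangle$ with $\omega\sim\gamma_k$. For unit vectors $v_i$ and $j\le r+1$, it follows that
$$|D^j\Phi(x)[v_1,\dots,v_j]|^2\le\mathbb E\prod_i\langle\omega,v_i\rangle^2\le Ck^j .$$
For $j\le r$, the canonical distance of the Gaussian process $D^jf_g(x)[v_1,\dots,v_j]$ is therefore at most
$$Ck^{j/2}\min\Big\{1,\ \sqrt k\,|x-x'|+\sum_i|v_i-v_i'|\Big\}.$$
Its covering number at radius $tk^{j/2}$, for $0<t\le C$, is at most $(C\sqrt k/t)^{(j+1)m}$. Dudley's entropy bound gives
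$$\mathbb E\sup_{\mathbb B}\|D^jf_g\|\le Ck^{j/2}\sqrt{m\log k}.$$
For small $c_0$, Markov's inequality shows that with probability at least $0.99$ we have $\sigma\|D^jf_g\|\le a/2$ on $\mathbb B$ for all $1\le j\le r$. The quadratic term has Hessian $(a/2)I$ and gradient norm at most $a/2$, so the claim follows. □

**The posterior.** Suppose that $a\le2^{-r}\min\{\beta,L\}$. On the event of Lemma 5(3), $x\mapsto U_g(2x)$ is admissible on the ball of diameter $1$. We may therefore work on $\mathbb B$. Run the learner on every $U_g$, stopping it after $N$ queries. Its success probability is at least $0.99\cdot\frac23>0.6$.

Let $\mathcal T$ consist of the learner's random seed and all its answers. Each query reveals $m+1$ linear functionals of $g$, chosen using the past. By induction over the queries (see Traub et al., 1988), conditionally on $\mathcal T$,
$$g=\bar g+(I-\Pi)\tilde g. \tag{6}$$
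Here $\tilde g$ is standard Gaussian. The vector $\bar g$ and the orthogonal projection $\Pi$ are determined by $\mathcal T$, and $\operatorname{rank}\Pi\le N(m+1)$.

*Proof of Theorem 1 1) Adaptive training.* Put $s=b/\varepsilon$ and $a=2^{-r}b$. Let $m=k=4\kappa$ be the largest multiple of $4$ below
$$c\,s^{2/(r+1)}(\log s)^{-1/(r+1)}.$$
For small $c$, this gives $\sigma\ge200\varepsilon$. The inequality $b\le\varepsilon^{-2/r}$ implies $b\le s^{2/(r+2)}$, so $a\le m$ for large $s$. In particular, $\sigma=o(1)$. Here and below, $o(1)$ is uniform as $m\to\infty$.

Suppose that $N\le2^{\kappa/2}$. Let $g,g'$ be conditionally independent copies given $\mathcal T$, and put $h=f_g-f_{g'}$. Independently of these, draw independent points $X,X'$ from $\nu\propto e^{-a|x|^2/4}\mathbb 1_{\mathbb B}$. We bound
$$P=\mathbb P\big(\sigma|h(X)-h(X')|\le32\varepsilon\big)$$
from both sides.

**The field remains uncertain.** We have $\nu(|x|^2<1/2)\le e^{a/4}2^{-m/2}=o(1)$. By Lemma 5, $|\Phi(X)-\Phi(X')|^2\to2$ in probability. Since $\theta=2^{-\kappa}$,
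$$\mathbb E|\Pi\Phi(X)|^2\le N(m+1)\theta=o(1).$$
Hence $|(I-\Pi)(\Phi(X)-\Phi(X'))|\ge1$ with probability $1-o(1)$. On that event, conditionally on $(\mathcal T,X,X')$, Eq. 6 shows that $h(X)-h(X')$ is a centered Gaussian with variance at least $2$. Therefore
$$P\le32\varepsilon/\sigma+o(1)\le0.16+o(1).$$

**Success forces agreement.** By Jensen's inequality, the output is accurate for both $g$ and $g'$ with probability at least $0.6^2=0.36$. Let $w,w'$ be the densities of $\pi_{U_g},\pi_{U_{g'}}$ with respect to $\nu$. When the output is accurate for both, $\int|w-w'|d\nu\le4\varepsilon$. Markov's inequality then gives, with conditional probability at least $1/2$,
$$|w-w'|(X)+|w-w'|(X')\le16\varepsilon.$$

Since $\mathbb E|e^{-\sigma f_g(X)}-1|=O(\sigma)$, the numerator and denominator of $w(X)=e^{-\sigma f_g(X)}/\int e^{-\sigma f_g}d\nu$ both tend to $1$ in probability. So the four values of $w,w'$ at $X,X'$ are all at least $1/2$ with probability $1-o(1)$. The logarithm is $2$-Lipschitz on $[1/2,\infty)$, and $\log w-\log w'$ equals $-\sigma h$ plus a constant. It follows that $P\ge0.18-o(1)$.

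The two bounds conflict for large $m$. Hence $N>2^{m/8}$. □

*Proof of Theorem 1 2) Offline training.* Put $a=3^{-r}\min\{\beta,1\}$ and $m=\lfloor L/(41\cdot3^r)\rfloor$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. For a unit vector $v\in\mathbb R^m$, define on $\mathbb B\times[-1,1]$
$$U_{v,\pm}(x,y)=-40m\langle v,x\rangle+\frac a4(|x|^2+y^2)\pm c_1a\,y\,\chi(\langle v,x\rangle).$$
Choose $c_1\in(0,1/4]$, depending only on $r$, so that the last term has derivatives of orders $1,\dots,r$ bounded by $a/4$. Then $U_{v,\pm}$ is convex, its gradient is bounded by $41m$, and its derivatives of orders $2,\dots,r$ are bounded by $a$. Shrinking the domain by a factor $3$ gives Assumptions A and B$_r$.

The nonlinear part has oscillation at most $1$. Comparison with the ball of radius $1/16$ around $15v/16$ shows that $\{\langle v,x\rangle<3/4\}$ has Gibbs mass at most $e\,16^me^{-5m}\le1/2$.

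Under $U_{v,+}$, the difference $\mathbb P(y<0\mid x)-\mathbb P(y>0\mid x)$ is nonnegative, and it is at least $ca$ where $\chi=1$. The two Gibbs distributions are reflections of each other in $y$. Their total variation distance is thus at least $ca/2$, which exceeds $2\varepsilon$ under the hypothesis on $\varepsilon$.

Draw $v$ and the sign uniformly. Offline points are independent of $v$, and each satisfies $\langle v,x\rangle>1/2$ with probability at most $e^{-m/8}$, by the usual bound on spherical caps. If $N\le e^{m/8}/10$, then with probability at least $0.9$ the answers do not depend on the sign. The success probability is then at most $0.1+0.45<2/3$. Hence $N>e^{m/8}/10$. □

*Proof of Theorem 3.* Use $U_g$ with $r=2$, $m=d$ and $a=\min\{\beta,L\}/4$, and let $\rho$ be uniform on $\mathbb B$. Rescaling to diameter $1$ only multiplies the squared gradient error by $4$. Suppose that $N(m+1)\theta\le1/320$.

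Define the linear map $\mathcal A$ into $L^2(\rho;\mathbb R^m)$ by
$$(\mathcal Ag)(x)=|x|\Big(I-\frac{xx^\top}{|x|^2}\Big)\nabla f_g(x).$$
On each centered sphere, $f_g$ is a polynomial of degree at most $16\kappa$. The spherical Laplacian on such polynomials has norm at most $16\kappa(16\kappa+m)\le80\kappa m$. By Lemma 5(2),
$$\|\mathcal A\|^2\le80\kappa m\theta.$$

If $v\perp x$ and $|v|=|x|$, the derivative of $x^{\otimes j}$ along $v$ has squared norm $j|x|^{2j}$. By Lemma 5(1), for large $\kappa$,
$$\|\mathcal A\|_{HS}^2\ge(m-1)\kappa\int|\Phi|^2d\rho\ge\kappa m/2.$$
Consequently $\mathcal A'=\mathcal A(I-\Pi)$ satisfies
$$\|\mathcal A'\|_{HS}^2\ge\kappa m/2-80\kappa m\theta N(m+1)\ge\kappa m/4.$$

The quadratic part of $U_g$ is radial, and $|x|\le1$. By Eq. 6, the error $\int|G-\nabla U_g|^2d\rho$ is therefore either infinite or at least $\sigma^2\|z+\mathcal A'\tilde g\|^2$, for some $z$ determined by $\mathcal T$.

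By Anderson's inequality, shifting a centered Gaussian cannot increase the mass of a centered ball. Also, $\|\mathcal A'\tilde g\|^2$ has mean $\|\mathcal A'\|_{HS}^2$ and variance at most $2\|\mathcal A'\|^2\|\mathcal A'\|_{HS}^2$. Chebyshev's inequality gives, for large $\kappa$,
$$\mathbb P\big(\|z+\mathcal A'\tilde g\|^2\le\kappa m/8\ \big|\ \mathcal T\big)\le\frac{8\|\mathcal A'\|^2}{\|\mathcal A'\|_{HS}^2}\le2560\,\theta\le\frac12 .$$
Since $\sigma^2\kappa m/8\ge c\min\{\beta,L\}^2/(\kappa\log\kappa)$, this contradicts a success probability above $0.6$. □
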